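# Three Quantifiers and One Binary Relation Suffice for #P₁-Complete Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order model counting (FOMC) asks for the number of models of a fixed sentence over a domain of size $n$, given in unary. Beame, Van den Broeck, Gribkoff and Suciu proved that this problem is #P₁-complete for a three-variable sentence that describes a universal Turing machine with many relation symbols. We prove that it is already #P₁-complete, under polynomial-time Turing reductions, for the sentence "every edge of the graph lies in a triangle". More generally, each of the eight quantifier prefixes of length three has a #P₁-complete sentence with one binary relation, no equality and no weights. This classifies the unweighted problem by prefix and relational vocabulary. A class is in polynomial time if it has at most two quantifiers or only unary symbols, and otherwise it contains a #P₁-complete sentence. We also give a conjunctive query with three variables, one unary relation and one binary relation whose unweighted count is #P₁-complete, answering a question of Beame et al.

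## 1 Introduction

Exact inference in a knowledge base with soft constraints, such as a Markov Logic Network, reduces to counting the models of a first-order sentence [1, 17]. In the simplest version of the problem one fixes a sentence $\Phi$ and computes $\mathrm{FOMC}(\Phi,n)$, the number of its models over $[n]=\{1,\dots,n\}$. In the weighted version, WFOMC, every tuple contributes a factor that depends on its relation symbol. The only input is $n$, so the relevant complexity class is Valiant's #P₁, the analogue of #P for unary inputs [15].

Constraints written by hand tend to have a few variables and a few relations. This paper asks how small a sentence can be while its model count remains hard.

**Example 1.1.** The models of
$$\Delta=\forall x\forall y\exists z\,\big[\neg E(x,x)\wedge\big(E(x,y)\Rightarrow E(y,x)\wedge E(x,z)\wedge E(y,z)\big)\big]$$
are the simple graphs in which every edge lies in a triangle. For $n=1,\dots,5$ there are $1,1,2,12,187$ of them. We prove that computing this sequence is #P₁-complete.

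### Results on Data Complexity

For every sentence with two variables, WFOMC is in polynomial time [16, 17, 1]. Kuusisto and Lutz [10] extended this to one functionality axiom, and Kuželka [11] to counting quantifiers.

On the negative side, Beame et al. [1, Theorem 3.1] constructed a sentence $\Theta_1$ in FO³, the three-variable fragment, whose FOMC is #P₁-complete. It uses equality, and it has separate relation symbols for the states, tapes and heads of a universal machine. From $\Theta_1$ they derived a conjunctive query with hard WFOMC, and they left the unweighted problem for conjunctive queries open.

Kuusisto and Lutz [10] then found a hard sentence for every quantifier prefix of length three. This is the result closest to ours. It concerns WFOMC over an unrestricted vocabulary, and it changes quantifiers by introducing symbols of negative weight. Later lower bounds use fewer variables in a richer language: two linear order axioms [9], or unary function symbols [12]. For the validity problem, Nakamura [13] showed that FO³ is undecidable with a single binary relation.

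We show that hardness of counting needs no auxiliary symbols, weights or equality. Throughout, hardness refers to polynomial-time Turing reductions.

1. FOMC is #P₁-complete for $\Delta$ (Theorem 3.1).
2. Every prefix of length three has an equality-free sentence over one binary symbol with #P₁-complete FOMC. The universal sentence can be a single clause, and the existential one can be positive (Theorem 3.2).
3. FOMC is #P₁-complete for a three-variable conjunctive query over one unary and one binary symbol (Theorem 3.3).

Unless every #P₁ function is computable in polynomial time, neither the number of variables nor the maximum arity can be lowered (Corollary 3.5). The proofs do not use the hardness of $\Theta_1$.

**Techniques.** Counting reductions usually interpolate in a weight or attach gadgets to an input structure. Here the oracle is a single integer sequence, so we have to create the parameters. Modulo a prime $p$, a block of $p$ vertices behaves like a linear combination of single vertices of different kinds. For $\Delta$, a new kind of vertex appears when $2$ is not a square modulo $p$. This gives access to the moments of a number of independent sets. A second use of blocks creates vertex colors and lets us prescribe the numbers of small colored independent sets. Those numbers suffice to describe a computation.

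Several ingredients are classical.

- Congruences from cyclic group actions are standard in enumeration [7], and Blatter and Specker [4] studied model counts modulo a fixed integer.
- Brightwell and Winkler [5] proved hardness by building a different instance for each prime; see also [6].
- Cloning a vertex to change its activity appears in [3], and modulus amplification is from [14, 2].
- Our negative weights express inclusion–exclusion, as in the Skolemization of [17]. They occur only in the analysis.

Section 2 fixes the notation, Section 3 states and proves the results, and Section 4 lists what remains open. Two auxiliary lemmas are proved in the appendix.

## 2 Background

**Model Counting.** Vocabularies are finite and relational, and all symbols have positive arity. Structures are labeled. A *conjunctive query* is an existentially quantified conjunction of relational atoms, in which symbols and variables may repeat. For fixed $\Phi$, the function $\mathrm{FOMC}(\Phi,\cdot)$ is in #P₁, since a machine can guess a structure and check it. The counts of $\Phi$ and $\neg\Phi$ add up to a known power of two, so they are equally hard.

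**Reductions.** Integer arguments are written in unary and function values in binary. We write $f\le g$ if $f$ is computable in polynomial time with an oracle for $g$. A function $g$ is *#P₁-hard* if $f\le g$ for all $f$ in #P₁. We only ever compose a number of reductions that is independent of the input.

**Primes.** Linnik's theorem [8, Chapter 18] gives an absolute constant $L$ such that, for $h\ge2$ and $a$ coprime to $h$, some prime $p\equiv a\pmod h$ is at most $h^L$.

Given $K\ge 2$, choose a prime $p_0$ with $\max(h,2K)<p_0\le 2\max(h,2K)$. For each $i$ with $K<i\le2K$, apply the theorem to the conditions $p\equiv a \pmod h$ and $p\equiv i\pmod{p_0}$. This yields $K$ distinct primes greater than $K$ in the class of $a$, all polynomial in $h$ and $K$. Hence an integer with polynomially many bits can be recovered from its residues modulo polynomially bounded primes in that class. We call this *Chinese remaindering in the class $a \bmod h$*.

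For an odd prime $p$, let $\varepsilon_p(a)\equiv a^{(p-1)/2}\pmod p$ be the Legendre symbol. We use the following standard consequences of quadratic reciprocity. For $a>0$, the symbol depends only on $p\bmod 4a$, and it is $1$ if $p\equiv1\pmod{4a}$. If $a$ is not a square, the symbol is $-1$ for some $p$. In particular,
$$(\varepsilon_p(2),\varepsilon_p(3))=\begin{cases}(-1,+1)&\text{if } p\equiv 11\pmod{24},\\ (+1,-1)&\text{if } p\equiv 7\pmod{24}.\end{cases}$$

**Marked Graphs.** A *marked graph* is a pair $M=(H,G)$ of simple graphs on the same vertices, with $G\subseteq H$. Its *edges* are those of $H$, and its *marked edges* are those of $G$. It is *admissible* if no marked edge lies in a triangle of $H$. In that case $G$ is triangle-free.

A pair of distinct vertices has *state* $0$, $1$ or $2$ according as it is a non-edge, an unmarked edge or a marked edge. Given integers $w=(w_0,w_1,w_2)$, the weight $w(M)$ is the product, over all pairs, of the weights of their states.

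If each vertex $v$ has an *activity* $z_v$, the independence polynomial of $G$ is
$$I(G;\mathbf z)=\sum_{S\text{ independent in }G}\ \prod_{v\in S}z_v .$$
We write $I(G;\lambda)$ when all activities equal $\lambda$. Summing over the admissible $M=(H,G)$ on $[n]$, define
$$Z_{w,\lambda}(n,m)=\sum_M w(M)\,I(G;\lambda)^m,\qquad P_w(n)=\sum_M w(M).$$

## 3 Data Complexity

### 3.1 Lower Bounds

We begin with the sentence of Example 1.1.

**Theorem 3.1.** *FOMC for $\Delta$ is #P₁-complete. That is, given $n$ in unary, it is #P₁-complete to count the graphs on $[n]$ in which every edge lies in a triangle.*

To write the other sentences, we abbreviate
$$\begin{aligned}
D(x,y)&=E(x,y)\wedge E(y,x), & \mathit{Sym}(x,y)&=\big(E(x,y)\Leftrightarrow E(y,x)\big),\\
U(x,y)&=E(x,y)\vee E(y,x), & \mathit{Tri}(x,y,z)&=D(x,y)\wedge D(x,z)\wedge D(y,z).
\end{aligned}$$

**Theorem 3.2.** *For every prefix in $\{\forall,\exists\}^3$ there is an equality-free sentence with that prefix, over one binary symbol, whose FOMC is #P₁-complete. For $\forall\forall\forall$ and $\exists\exists\exists$ one can take, respectively, the clause and the positive sentence*
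$$\Xi=\forall x\forall y\forall z\,\big[\mathit{Tri}(x,y,z)\Rightarrow E(x,x)\vee E(y,y)\big],$$
$$\Gamma=\exists x\exists y\exists z\,\big[D(x,y)\wedge U(x,z)\wedge U(y,z)\big].$$

The next result removes the weights from [1, Corollary 3.2] and lowers the number of variables to three.

**Theorem 3.3.** *FOMC is #P₁-complete for the conjunctive query*
$$\Upsilon=\exists x\exists y\exists z\,\big[A(x)\wedge A(y)\wedge\mathit{Tri}(x,y,z)\big].$$
*More generally, let $\sigma$ be a vocabulary that has a symbol of arity at least two and does not consist of a single binary symbol. Then some three-variable conjunctive query over $\sigma$ has #P₁-complete FOMC.*

All three theorems follow from a statement about marked graphs with fixed weights.

**Theorem 3.4.** *Fix integers $w_0>0$, $w_1\ge0$ and $w_2\neq0$.*

1. *For every fixed rational $\lambda>0$, the function $Z_{w,\lambda}$ is #P₁-hard.*
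2. *If $w_0(w_0+w_1)$ is not a perfect square, then $P_w$ is #P₁-hard.*

### 3.2 Upper Bounds

The known algorithms cover every case that Theorem 3.2 does not.

**Corollary 3.5.** *Fix a vocabulary $\sigma$ and $k\ge1$. Let $\mathcal C$ consist either of the $k$-variable sentences over $\sigma$, or of the prenex sentences over $\sigma$ with a given prefix of length $k$. Equality may be allowed or forbidden. If $k\le2$ or all symbols of $\sigma$ are unary, then FOMC is in polynomial time for every sentence of $\mathcal C$. Otherwise it is #P₁-complete for some sentence of $\mathcal C$.*

*Proof.* For $k\le 2$ this is the polynomial-time algorithm for two-variable logic with equality [17, 1, 10].

With $s$ unary symbols, a structure is determined up to isomorphism by the sizes of the $2^s$ Boolean combinations of its relations. Evaluate the sentence once for each of the polynomially many size vectors, and add the multinomial coefficients of the vectors that satisfy it.

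In the remaining case use Theorem 3.2. Pad the prefix with dummy quantifiers, and replace $E(x,y)$ by $R(x,y,\dots,y)$ for a symbol $R$ of arity at least two. The unused tuples multiply the count by a known power of two. ∎

### 3.3 Proofs

#### Types and Blocks

We need marked graphs whose weights depend on the kinds of the vertices. Take a finite set of *basic types*, with an integer triple $w(s,t)=w(t,s)$ for any two of them, equal or not. A pair of vertices of types $s,t$ in state $i$ has weight $w_i(s,t)$.

Each basic type $t$ has two *derived types*. They have the weights of $t$, except that some states are forbidden, that is, given weight zero:

- a vertex of type $t^\circ$ is on no marked edge;
- a vertex of type $t^\bullet$ is on no edge.

Treat all types as commuting variables. Let $\langle\prod_t t^{n_t}\rangle$ be the total weight of the admissible marked graphs on a fixed vertex set with $n_t$ vertices of type $t$. Extend $\langle\cdot\rangle$ linearly to integer polynomials. Thus $\langle1\rangle=\langle t\rangle=1$.

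Write $g\approx_p h$ if $\langle fg\rangle\equiv\langle fh\rangle\pmod p$ for every polynomial $f$. This relation respects sums and products, and $p\approx_p0$. For a prime $p$ it follows that $(\sum_t c_tt)^p\approx_p\sum_tc_tt^p$.

**Lemma 3.6.** *Let $p$ be an odd prime and $t$ a basic type. Put $e_0=\varepsilon_p(w_0(t,t))$ and $e_1=\varepsilon_p(w_0(t,t)+w_1(t,t))$. Then*
$$t^p\approx_p e_0\,t+(e_1-e_0)\,t^\circ+c\,t^\bullet$$
*for an integer $c$ that depends on $t$ and $p$. If $w_2(t,t)=0$, then $c=0$.*

*Proof.* Let $f$ be a monomial and consider the sum $\langle ft^p\rangle$. Identify the $p$ vertices of the factor $t^p$ with $B=\mathbb Z_p$. Rotating $B$ preserves weight and admissibility, and every orbit has size $1$ or $p$. Modulo $p$ we may therefore keep only the invariant marked graphs $M$.

Such an $M$ is given by two independent pieces of data. One is a rotation-invariant marked graph $C$ on $B$. The other is a marked graph $M'$ in which $B$ is replaced by one vertex $v$ of type $t$. Each pair at $v$ stands for $p$ pairs, so Fermat's theorem gives $w(M)\equiv w(M')w(C)$.

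Triangles with at most one vertex in $B$ correspond to triangles of $M'$, and triangles inside $B$ are those of $C$. The other triangles are formed by an arbitrary edge of $C$ and an arbitrary neighbor of $v$. Hence $M$ is admissible exactly when $M'$ and $C$ are admissible and both of the following hold:

- if $C$ has an edge, then $v$ is on no marked edge;
- if $C$ has a marked edge, then $v$ is on no edge.

The pairs inside $B$ form $(p-1)/2$ orbits of size $p$. So the edgeless $C$ has weight congruent to $e_0$, and it leaves $v$ unrestricted. The graphs $C$ without marked edges are all admissible and have total weight congruent to $e_1$. Those among them that have an edge therefore contribute $(e_1-e_0)t^\circ$. The rest contribute $c\,t^\bullet$, where $c$ is the total weight of the admissible $C$ with a marked edge. ∎

We have no formula for $c$, but the oracle will supply it. Call a type $o$ *inert* if there is an integer $\omega$ such that $w(o,t)=(\omega,0,0)$ for every type $t$, including $o$. If $f$ is homogeneous of degree $k$, then
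$$\langle f o^j\rangle=\omega^{jk+\binom j2}\langle f\rangle.\tag{1}$$

**Lemma 3.7.** *Fix integer linear forms $\xi,\eta,\zeta$, an inert type $o$, and integers $\mu$ and $\nu\ne0$. Suppose that every odd prime $p$ in some fixed reduced residue class satisfies*
$$\xi^p\approx_p\mu\xi+\nu\eta+c_p\,o$$
*for some integer $c_p$. Then $(k,m,j)\mapsto\langle\xi^k\eta^m\zeta^j\rangle$ reduces to $(k,j)\mapsto\langle\xi^k\zeta^j\rangle$. In particular, taking $\zeta=0$, the function $\langle\xi^k\eta^m\rangle$ reduces to $\langle\xi^k\rangle$.*

*Proof.* Let $p>|\nu|$ be an odd prime in the class. The value $\langle\eta\rangle$ is the sum of the coefficients of $\eta$, and likewise for $\xi$. So one oracle call gives
$$c_p\equiv\langle\xi^p\rangle-\mu\langle\xi\rangle-\nu\langle\eta\rangle \pmod p.$$
Next,
$$\nu^m\langle\xi^k\eta^m\zeta^j\rangle\equiv\big\langle\xi^k(\xi^p-\mu\xi-c_po)^m\zeta^j\big\rangle\pmod p .$$
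The right side expands into $O((m+1)^2)$ terms, and each is evaluated by (1) and the oracle. The desired integer has $O((k+m+j+1)^2)$ bits, so Chinese remaindering in the class recovers it. ∎

#### Proof of Theorem 3.4(1)

Fix $w$ and $\lambda$, and write $Z=Z_{w,\lambda}$ and $d=w_0(w_0+w_1)$. The proof has two halves. Lemmas 3.8–3.10 use $Z$ to count colored graphs with prescribed local statistics. Lemmas 3.11 and 3.12 express a computation through such statistics.

The first lemma converts moments into an exact distribution of residues. Its proof is in Appendix A.

**Lemma 3.8.** *Let $\Omega$ be a finite set, and let $W:\Omega\to\mathbb Z$ and $J:\Omega\to\mathbb N$ satisfy $\sum_x|W(x)|<2^{\tau-1}$. Let $Q$ be a prime power. From the moments $\sum_xW(x)J(x)^m$ for $0\le m\le Q\tau^2$, one can compute the integers*
$$\sum_{x:\ J(x)\equiv v\ (\mathrm{mod}\ Q)}W(x),\qquad 0\le v<Q,$$
*in time polynomial in $Q$, $\tau$ and the length of the moments.*

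Now fix a vertex set of size $n$, partitioned into color classes of sizes $n_1,\dots,n_r$. Vertices of color $i$ get activity $z_i$. The weights $w$ do not depend on the colors. Summing over the admissible $M=(H,G)$ on this set, define
$$F_{\mathbf n,m}(z_1,\dots,z_r)=\sum_Mw(M)\,I(G;\mathbf z)^m\ \in\ \mathbb Z[z_1,\dots,z_r].$$

**Lemma 3.9.** *For fixed $r$, computing the polynomial $F_{\mathbf n,m}$ from $\mathbf n$ and $m$ reduces to $Z$.*

The idea is to use two primes. We record $I(G;\mathbf z)$ modulo a prime $\ell$, while rotating blocks whose size is a prime $q$. A block then acts as one vertex whose activity depends only on $q\bmod(\ell-1)$.

*Proof.* Write $\beta=1+\lambda=\beta_1/\beta_0$ in lowest terms. For a prime $\ell\nmid\beta_0\beta_1$, put
$$S_\ell=\{\beta^s-1\in\mathbb F_\ell\ :\ s\equiv1\ (\mathrm{mod}\ 4d),\ \gcd(s,\ell-1)=1\}.$$
Let $\mathcal R$ be the ring of formal integer combinations of symbols $[v]$, for $v\in\mathbb F_\ell$, with product $[v][v']=[vv']$. For each $\alpha\in\mathbb F_\ell$ take a variable $x_\alpha$, standing for a vertex of activity $\alpha$. Define
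$$\mathcal L(x_{\alpha_1}\cdots x_{\alpha_k})=\sum_Mw(M)\,\big[I(G;\alpha_1,\dots,\alpha_k)\big]\in\mathcal R,$$
where $M$ ranges over the admissible marked graphs on $[k]$. One more variable $o$ stands for a vertex of activity $0$ that is on no edge. Extend $\mathcal L$ linearly over $\mathcal R$. Then (1) holds for $\mathcal L$, with $\omega=w_0$.

*Step 1: one block.* Let $q\equiv1\pmod{4d}$ be prime and put $\alpha=\beta^q-1\in\mathbb F_\ell$. We claim that some $\gamma\in\mathcal R$ satisfies, for every polynomial $f$,
$$\mathcal L(f\,x_\lambda^q)\equiv\mathcal L\big(f\,(x_\alpha+\gamma o)\big)\pmod{q\mathcal R}.\tag{2}$$

Rotating the block $B$ preserves the value of $I$, so the decomposition into $M'$ and $C$ from the proof of Lemma 3.6 applies. By the choice of $q$ we have $e_0=e_1=1$.

Suppose $C$ has no marked edge. Then $B$ is independent in $G$, and its vertices have the same neighbors in $G$. It acts in $I$ as one vertex of activity $(1+\lambda)^q-1=\alpha$, whatever $C$ is. The edgeless $C$ contributes $x_\alpha$. The other such $C$ have total weight $e_1-e_0\equiv0$, so they cancel.

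Suppose $C$ has a marked edge. Then no edge leaves $B$, and $B$ contributes the factor $I(G_C;\lambda)$ to $I$, where $G_C$ is the graph of marked edges of $C$. This proves (2) with $\gamma=\sum_Cw(C)[I(G_C;\lambda)]$, summed over the admissible $C$ of this kind.

Taking $f=1$ in (2) gives
$$\gamma\equiv\mathcal L(x_\lambda^q)-[1+\alpha]\pmod{q\mathcal R}.\tag{3}$$

*Step 2: adding colors.* Let $\Pi_j$ be the following problem. Given $\ell$ and $n_0,\dots,n_j$ in unary, and $\alpha_1,\dots,\alpha_j\in S_\ell$, compute $\mathcal L(x_\lambda^{n_0}x_{\alpha_1}^{n_1}\cdots x_{\alpha_j}^{n_j})$. We show that
$$\Pi_r\le\dots\le\Pi_0\le Z.$$

For $\Pi_0\le Z$, apply Lemma 3.8 with $Q=\ell$ to the nonnegative integer $J=\beta_0^{n_0}I(G;\lambda)$. Its moments are $\beta_0^{n_0m}Z(n_0,m)$, and $\beta_0$ is invertible modulo $\ell$.

For $\Pi_j\le\Pi_{j-1}$, search for an $s\le4d(\ell-1)$ that witnesses $\alpha_j\in S_\ell$. It is coprime to $4d(\ell-1)$. For every prime $q\equiv s\pmod{4d(\ell-1)}$, congruence (2) holds with $\alpha=\alpha_j$. Put $f=x_\lambda^{n_0}x_{\alpha_1}^{n_1}\cdots x_{\alpha_{j-1}}^{n_{j-1}}$. Repeated use of (2) gives
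$$\mathcal L(f\,x_{\alpha_j}^{n_j})\equiv\mathcal L\big(f\,(x_\lambda^q-\gamma o)^{n_j}\big)\pmod{q\mathcal R}.$$
The right side is computed from (3), (1) and the oracle $\Pi_{j-1}$. The left side does not depend on $q$, and its $\ell$ coefficients have $O((1+n_0+\dots+n_j)^2)$ bits. Chinese remaindering in the class $s\bmod 4d(\ell-1)$ recovers them exactly.

*Step 3: interpolation.* The additive map $\mathcal R\to\mathbb F_\ell$ given by $[v]\mapsto v^m$ sends $\mathcal L(x_{\alpha_1}^{n_1}\cdots x_{\alpha_r}^{n_r})$ to $F_{\mathbf n,m}(\alpha_1,\dots,\alpha_r)$. We can therefore evaluate $F_{\mathbf n,m}$ modulo $\ell$ on the grid $S_\ell^r$. Its degree is at most $mn$. If $|S_\ell|>mn$, interpolation gives its coefficients modulo $\ell$.

It remains to find enough such primes. Let $h$ be the order of $\beta$ in $\mathbb F_\ell^\times$. The exponents $s$ in the definition of $S_\ell$ form a subgroup of index at most $4d$ among the units modulo $4d(\ell-1)$. These units map onto the units modulo $h$. Hence
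$$|S_\ell|\ge\frac{\varphi(h)}{4d}\ge\frac{\sqrt{h/2}}{4d},$$
which exceeds $mn$ when $h>h_0=32(dmn)^2$. So every unsuitable prime divides the nonzero integer
$$\beta_0\beta_1\prod_{i=1}^{h_0}(\beta_1^i-\beta_0^i),$$
and there are only $O(h_0^2+1)$ such primes. Suitability can be tested by listing $S_\ell$. The coefficients of $F_{\mathbf n,m}$ have $O(n^2+mn+1)$ bits, so polynomially many suitable primes of polynomial size determine them. ∎

For $\mathbf e\in\mathbb N^r$, let $i_{\mathbf e}(G)$ be the number of independent sets of $G$ with exactly $e_j$ vertices of each color $j$. The *$k$-census* of $G$ is the list of the $i_{\mathbf e}(G)$ with $|\mathbf e|=\sum_je_j\le k$. For fixed $r$ and $k$ there are polynomially many possible censuses.

**Lemma 3.10.** *Fix $r$ and $k$. The following problem reduces to $Z$: given $\mathbf n$, compute for every $k$-census the total weight of the admissible $(H,G)$ in which $G$ has that census.*

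*Proof.* Let $K$ be the least power of two greater than $n^k$, and let $b=k+1$. Substitute $z_j=K^{b^r+b^{j-1}}$. Then
$$I(G;\mathbf z)=\sum_{\mathbf e}i_{\mathbf e}(G)\,K^{|\mathbf e|b^r+\sum_je_jb^{j-1}}.$$
For $|\mathbf e|\le k$, the exponents have distinct base-$b$ expansions and are smaller than $b^{r+1}$, and the coefficients are smaller than $K$. For $|\mathbf e|>k$, the exponents are at least $b^{r+1}$.

Thus the census and the residue of $I(G;\mathbf z)$ modulo $Q=K^{b^{r+1}}$ determine each other. The modulus $Q$ is a power of two and is polynomial in $n$. Lemma 3.9 supplies the moments of $I(G;\mathbf z)$, and Lemma 3.8 completes the proof. ∎

We turn to the second half. The next lemma is the usual tableau construction, with prescribed sizes in place of existential quantifiers. Its proof is in Appendix B.

**Lemma 3.11.** *For every $f$ in #P₁ there are a polynomial $N=N(j)\ge2$ and an equality-free universal sentence $\Psi$ over binary symbols with the following property. Given $j$, one can compute in polynomial time sizes for some of the relations such that $\Psi$ has exactly $N!\,f(j)$ models over $[N]$ with these sizes.*

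Call a triangle-free graph *saturated* if any two nonadjacent vertices have a common neighbor. If $G$ is saturated, then $(H,G)$ is admissible exactly when $H=G$. Saturation will therefore remove the sum over $H$.

**Lemma 3.12.** *Let $\Psi$ be an equality-free universal sentence over binary symbols. There are constants $c,r,k$ with the following property. Given $N\ge2$ and sizes for some of the relations, take $c$ color classes of size $N$ and $r-c$ classes of size one. There is a test on $k$-censuses, running in time polynomial in $N$, such that:*

1. *every triangle-free graph that passes the test is saturated;*
2. *the number of such graphs is $(N!)^{c-1}$ times the number of models of $\Psi$ over $[N]$ with the given sizes.*

*Proof.* Call the classes of size $N$ *large*. We will declare some pairs of large classes *linked*. The test requires every large class to be independent, and it forbids edges between unlinked large classes.

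Take $k=\max(c,3)$. The census determines the number of edges inside each class and between any two classes. It also gives the number of *independent transversals* of any family of large classes, meaning the independent sets that consist of one vertex from each class in the family.

For large classes $X,Y$, let $\delta(x)$ be the number of non-neighbors of $x\in X$ in $Y$. Since $Y$ is independent, the census contains $\sum_x\delta(x)$ and $\sum_x\binom{\delta(x)}2$. It therefore determines $\sum_x(\delta(x)-a)^2$ for every $a$. Using this for $(X,Y)$ and for $(Y,X)$, we can test whether the non-edges between $X$ and $Y$ form a perfect matching ($a=1$), and whether the edges do ($a=N-1$).

*Step 1: encoding the models.* Write $\Psi$ as a conjunction of sentences $\neg\exists\mathbf x\,(L_1\wedge\dots\wedge L_h)$, where the $L_i$ are literals. Create a *slot* for each relation symbol and for each occurrence of a literal. Introduce the following large classes.

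- Each slot has two *ends*, a first and a second, linked to each other.
- Each end is linked to a *port* of its own.
- Each pair of distinct ports has a *connector*, linked to both.

These links contain no triangle. For every link that involves a port, require the non-edges to form a perfect matching. Also require the family of all ports and connectors to have exactly $N$ independent transversals.

The links within that family form a connected graph, so any one vertex of an independent transversal determines the others. The $N$ transversals are therefore disjoint, and they cover the family. Fix a numbering of one port by $[N]$. The requirements say exactly that the other classes can be numbered by $[N]$ so that every required matching pairs equal numbers. These numberings are unique, and every choice of them occurs. Each class other than the fixed port thus contributes a factor $N!$.

The non-edges between the two ends of a slot $s$ now define an arbitrary relation $\rho_s\subseteq[N]^2$. Consider a conjunction
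$$\rho_{s_1}(x_1,y_1)\wedge\dots\wedge\rho_{s_h}(x_h,y_h)$$
with distinct slots, in which variables may repeat. Select the ends and ports of these slots. Also select the connector of any two of these ports that carry the same variable. The independent transversals of the selected classes correspond bijectively to the satisfying assignments of the conjunction.

In particular, the census determines all the numbers $|\rho_s|$ and $|\rho_s\cap\rho_{s'}|$. So the test can require that:

- the slot of each symbol has the prescribed size, if there is one;
- the slot of each positive literal carries the same relation as the slot of its symbol, and the slot of each negative literal carries the complement;
- each conjunction forbidden by $\Psi$ has no satisfying assignment.

Apart from the numberings, the graphs allowed so far correspond bijectively to the models to be counted.

*Step 2: common neighbors for linked classes.* For each link $\{X,Y\}$ of Step 1, add two large classes $X',X''$ that belong to this link only. Add the links $XX'$, $X'X''$, $XX''$ and $X'Y$.

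Require the edges of $XX'$ and of $X'X''$ to form perfect matchings, written $x\mapsto x'\mapsto x''$. Require $XX''$ to have $N^2-N$ edges, and require $XY$ and $X'Y$ to have $N^2$ edges together.

In a triangle-free graph, $x$ is not adjacent to $x''$, and no $y\in Y$ is adjacent to both $x$ and $x'$. The edge counts then force, for $x,z\in X$ and $y\in Y$,
$$x\sim z''\iff x\ne z,\qquad x'\sim y\iff x\not\sim y.$$
Conversely, these rules create no triangle, because the only triangles of links are the sets $\{X,X',X''\}$ and $\{X,X',Y\}$. The two matchings are arbitrary, so each new class contributes another factor $N!$.

Every nonadjacent pair in linked classes now has a common neighbor. In the table, $x\ne z$.

| Nonadjacent pair | $x,y$ | $x',y$ | $x,z'$ | $x',z''$ | $x,x''$ |
|---|---|---|---|---|---|
| Common neighbor | $x'$ | $x$ | $z''$ | $x$ | $x'$ |

*Step 3: the remaining pairs.* Let $S$ and $T$ range over the sets of at most two large classes that contain no link, including the empty set. For each $S$, add two vertices $u_S$ and $u'_S$, each in a color class of its own. Join both to all vertices of the classes in $S$. Join $u_S$ to $u'_T$ when $S\cap T=\emptyset$. Allow no other edges at the new vertices. Edge counts enforce all of this and leave no choice.

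No triangle arises. The classes of $S$ span no edge, adjacent new vertices have no common neighbor in a large class, and the new vertices induce a bipartite graph.

Finally, the remaining nonadjacent pairs have common neighbors:

- Two vertices in equal or unlinked large classes $X,Y$ share $u_{\{X,Y\}}$.
- If $X\notin S$, a vertex of $X$ shares $u'_{\{X\}}$ with $u_S$, and shares $u_{\{X\}}$ with $u'_S$.
- The vertices $u_S,u_T$ share $u'_\emptyset$, and the vertices $u'_S,u'_T$ share $u_\emptyset$.
- Nonadjacent vertices $u_S,u'_T$ share every vertex of a class in $S\cap T$.

So the graph is saturated. With $c$ the number of large classes, each model corresponds to $(N!)^{c-1}$ graphs. ∎

We can now finish the proof of Theorem 3.4(1). Given $f$ in #P₁, take $\Psi$ from Lemma 3.11 and $c,r,k$ from Lemma 3.12. These depend on $f$ but not on its input $j$. On input $j$, use Lemma 3.10 to obtain the total weight of every census.

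If a census passes the test, then the admissible marked graphs with that census are exactly the pairs $(G,G)$ with $G$ triangle-free and of that census. The census determines the number $g$ of edges, so they all have the same nonzero weight $w_2^gw_0^{\binom n2-g}$. Divide by this weight and sum over the censuses that pass. The result is $(N!)^cf(j)$, so $f\le Z$. ∎

#### Proof of Theorem 3.4(2)

Take one basic type $t$ with $w(t,t)=w$. Then $P_w(n)=\langle t^n\rangle$, and $t^\bullet$ is inert.

Since $d=w_0(w_0+w_1)$ is not a square, we have $w_1>0$, and some reduced class modulo $4d$ has $\varepsilon_p(d)=-1$. On this class $e_0$ is constant and $e_1=-e_0$. Lemma 3.6 gives
$$t^p\approx_p e_0t-2e_0t^\circ+c_pt^\bullet .$$
By Lemma 3.7, the function $\langle t^n(t^\circ)^m\rangle$ reduces to $P_w$.

In this sum, every marked edge joins two vertices of type $t$. The only condition on a vertex of type $t^\circ$ is that its neighbors of type $t$ are independent in $G$. A pair of vertices of type $t^\circ$ may be in state $0$ or $1$ freely. Hence
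$$\langle t^n(t^\circ)^m\rangle=(w_0+w_1)^{\binom m2}\,w_0^{nm}\,Z_{w,\,w_1/w_0}(n,m),\tag{4}$$
which is #P₁-hard by part (1). ∎

#### Proof of Theorem 3.1

Fix a graph $H$, and sum $(-1)^{|G|}$ over all sets $G$ of edges that lie in no triangle of $H$. The sum is $1$ if every edge of $H$ lies in a triangle, and $0$ otherwise. Therefore
$$\mathrm{FOMC}(\Delta,n)=P_{(1,1,-1)}(n).$$
Here $w_0(w_0+w_1)=2$, so Theorem 3.4(2) applies. ∎

#### Proof of Theorem 3.3

Given a relation $E$, let $H$ be the graph of the pairs $x\neq y$ that satisfy $D(x,y)$. A non-edge of $H$ arises from three settings of the two tuples, and an edge from one.

Mark the edges of $H$ with both ends in $A$. The query $\Upsilon$ is false exactly when no element of $A$ has a loop and this marked graph is admissible. Use the type $a$ for elements of $A$ and the type $u$ for the others, with
$$w(a,a)=(3,0,1),\qquad w(a,u)=w(u,u)=(3,1,0).$$
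An element outside $A$ may or may not have a loop, so $\mathrm{FOMC}(\neg\Upsilon,n)=\langle(a+2u)^n\rangle$. Letting the loopless elements play the role of $A$, we likewise get $\mathrm{FOMC}(\Xi,n)=\langle(a+u)^n\rangle$.

We treat both at once, with $\xi=a+\kappa u$ and $\kappa\in\{1,2\}$. The type $o=a^\bullet$ is inert, and $u^\circ$ has the same weights as $u$. For $p\equiv7\pmod{24}$, Lemma 3.6 gives $a^p\approx_p-a+c_po$ and $u^p\approx_pu$. Thus
$$\xi^p\approx_p-\xi+2\kappa u+c_po.$$
Lemma 3.7 yields all the values $\langle\xi^ku^m\rangle$. Expanding $a^n=(\xi-\kappa u)^n$ gives $\langle a^nu^m\rangle$. By the argument for (4),
$$\langle a^nu^m\rangle=4^{\binom m2}\,3^{nm}\,Z_{(3,0,1),\,1/3}(n,m).$$
So both $\Upsilon$ and $\Xi$ are hard.

Now let $\sigma$ be as in the theorem. If it has at least two symbols, replace $A(x)$ by $R_1(x,\dots,x)$ and $E(x,y)$ by $R_2(x,y,\dots,y)$, where $R_1\neq R_2$ and $R_2$ has arity at least two. This changes the count by a known power of two.

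Otherwise $\sigma$ consists of one symbol $R$ of arity at least three. By repeating the last argument we may treat $R$ as ternary. Put $E(x,y)=R(x,x,y)$ and $E'(x,y)=R(x,y,x)$, and take the query
$$\exists x\exists y\exists z\,\big[E'(x,y)\wedge\mathit{Tri}(x,y,z)\big].$$
Any tuple $R(v,v,v)$ makes it true. In the absence of such tuples, mark the edges of $H$ on which $E'$ holds in at least one direction. The query is then false exactly when the marked graph is admissible.

Each pair of elements has its own four tuples for $E$ and $E'$. Of their 16 settings, 12 give a non-edge, one gives an unmarked edge, and three give a marked edge. Up to a known power of two, the number of non-models is therefore $P_{(12,1,3)}(n)$. Since $12\cdot13$ is not a square, Theorem 3.4(2) applies. ∎

#### Proof of Theorem 3.2

Negation exchanges $\forall$ and $\exists$, so it suffices to treat one prefix from each dual pair. Theorem 3.1 covers $\forall\forall\exists$, and $\Xi$ was treated in the previous proof.

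*The prefix $\exists\exists\exists$.* Any loop satisfies $\Gamma$. For a loopless relation, let $U$ define the edges and $D$ the marked edges. Then $\Gamma$ is false exactly when this marked graph is admissible. Hence $\mathrm{FOMC}(\neg\Gamma,n)=P_{(1,2,1)}(n)$, which is hard because $3$ is not a square.

In the two remaining cases, $H$ is again the graph defined by $D$. Call an element $x$ *symmetric* if $\mathit{Sym}(x,y)$ holds for all $y$.

*The prefix $\forall\exists\forall$.* Take
$$\Lambda_1=\forall x\exists y\forall z\,\Big[\neg E(x,x)\wedge\Big(\neg\mathit{Sym}(x,y)\vee\big(D(x,y)\wedge\neg\mathit{Tri}(x,y,z)\big)\Big)\Big].$$
Call $x$ *bad* if it is symmetric and every edge of $H$ at $x$ lies in a triangle. The models of $\Lambda_1$ are the loopless relations without bad elements.

Apply inclusion–exclusion over a set of elements that are required to be bad. Give them type $a$, and give the other elements type $b$. Expand the triangle condition on the edges at type $a$ as in the proof of Theorem 3.1. This gives $\mathrm{FOMC}(\Lambda_1,n)=\langle(b-a)^n\rangle$, where
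$$w(a,a)=w(a,b)=(1,1,-1),\qquad w(b,b)=(3,1,0).$$
The type $o=a^\bullet$ is inert. For $p>3$, Lemma 3.6 gives
$$a^p\approx_pa+(\varepsilon_p(2)-1)a^\circ+c_po,\qquad b^p\approx_p\varepsilon_p(3)b+(1-\varepsilon_p(3))b^\circ .$$
For $p\equiv11\pmod{24}$ it follows that
$$(b-a)^p\approx_p(b-a)+2a^\circ-c_po,$$
so Lemma 3.7 yields $\langle(b-a)^n(a^\circ)^m\rangle$. For $p\equiv7\pmod{24}$ it follows that
$$(b-a)^p\approx_p-(b-a)+2(b^\circ-a)-c_po.\tag{5}$$
A second application of Lemma 3.7, with $\zeta=a^\circ$, yields $\langle(b^\circ-a)^n(a^\circ)^m\rangle$.

In this last expression, marked edges only join vertices of type $a$. The types $b^\circ$ and $a^\circ$ then differ in one respect only: a pair of two $b^\circ$ vertices has total weight $4$ instead of $2$. Therefore
$$\langle(b^\circ-a)^n(a^\circ)^m\rangle=\sum_{k=0}^n(-1)^{n-k}\binom nk2^{\binom k2}\langle a^{n-k}(a^\circ)^{m+k}\rangle .$$
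For fixed $n+m$ this is a triangular system with diagonal entries $\pm1$. Solving it gives $\langle a^n\rangle=\mathrm{FOMC}(\Delta,n)$, so $\Lambda_1$ is hard.

*The prefix $\exists\forall\forall$.* Take $\Lambda_2=\exists x\forall y\forall z\,[\chi(y,z)\wedge\theta(x,y,z)]$, where
$$\begin{aligned}
\chi(y,z)&=\big(E(y,y)\wedge E(z,z)\Rightarrow\mathit{Sym}(y,z)\big),\\
\theta(x,y,z)&=\neg E(x,x)\wedge\mathit{Sym}(x,y)\wedge\big(\mathit{Tri}(x,y,z)\Rightarrow E(y,y)\big).
\end{aligned}$$
Consider the relations that satisfy $\forall y\forall z\,\chi$. An element $x$ is a witness exactly when it is loopless and symmetric, and no edge of $H$ from $x$ to a loopless element lies in a triangle.

Apply inclusion–exclusion over a set of elements that are required to be witnesses. Give them type $a$, the other loopless elements type $b$, and the elements with loops type $u$. Mark the edges of $H$ that join type $a$ to type $a$ or $b$. The weights are
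$$w(a,a)=w(a,b)=(1,0,1),\quad w(a,u)=w(u,u)=(1,1,0),\quad w(b,b)=w(b,u)=(3,1,0),$$
and
$$\mathrm{FOMC}(\Lambda_2,n)=\langle(b+u)^n\rangle-\langle(b+u-a)^n\rangle .$$
The first term equals $\sum_m\binom nm2^{\binom m2}4^{\binom n2-\binom m2}$, so the oracle gives the second.

Again $o=a^\bullet$ is inert. Lemma 3.6 gives $a^p\approx_pa+c_po$ and $u^p\approx_p\varepsilon_p(2)u$, and $b^p$ is as before. For $p\equiv11\pmod{24}$,
$$(b+u-a)^p\approx_p(b+u-a)-2u-c_po .$$
Lemma 3.7 and a binomial expansion yield $\langle(b-a)^nu^m\rangle$. For $p\equiv7\pmod{24}$, congruence (5) holds here too. Lemma 3.7 with $\zeta=u$ then yields $\langle(b^\circ-a)^nu^m\rangle$.

A vertex of type $b^\circ$ has no neighbor of type $a$, and its other pairs are unconstrained. Hence
$$\langle(b^\circ-a)^nu^m\rangle=\sum_{k=0}^n(-1)^{n-k}\binom nk4^{\binom k2+km}\langle a^{n-k}u^m\rangle .$$
Solving this triangular system gives
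$$\langle a^nu^m\rangle=2^{\binom m2}Z_{(1,0,1),\,1}(n,m),$$
which is hard by Theorem 3.4(1). ∎

## 4 Conclusions

Unweighted model counting is #P₁-complete with three quantifiers, in any pattern, over one binary relation and without equality. One such problem is counting the graphs in which every edge lies in a triangle. Three variables also suffice for a hard conjunctive query over one unary and one binary relation.

Our classification concerns classes of sentences, and it does not decide the complexity of each individual sentence. In particular, we do not settle the following unweighted problems.

| Problem | Status of our argument |
|---|---|
| Triangle-free graphs on $[n]$ | This is $P_{(1,0,1)}$. Theorem 3.4(1) applies to its moments, but $w_0(w_0+w_1)$ is a square, so part (2) does not apply. |
| Conjunctive queries over one binary symbol | This is the only non-unary vocabulary not covered by Theorem 3.3. |
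| Transitivity and the other sentences of [1, Table 2] | We know no congruence for them to which Lemma 3.7 applies. |

## Appendix A. Proof of Lemma 3.8: From Moments to Residues

Let $Q$ be a power of the prime $\ell$, and fix $0\le v<Q$. The polynomial
$$e(y)=\binom{y+Q-1-v}{Q-1}$$
is integer-valued. All base-$\ell$ digits of $Q-1$ equal $\ell-1$. By Lucas's theorem, for $y\in\mathbb N$ we have $e(y)\equiv1\pmod\ell$ if $y\equiv v\pmod Q$, and $e(y)\equiv0\pmod\ell$ otherwise.

Following the idea of modulus amplification [14, 2], put
$$g(y)=\big(1-(1-e(y))^\tau\big)^\tau .$$
If $e(y)\equiv1\pmod\ell$, then $\ell^\tau$ divides $(1-e(y))^\tau$, so $g(y)\equiv1\pmod{\ell^\tau}$. If $e(y)\equiv0\pmod\ell$, then $\ell$ divides $1-(1-e(y))^\tau$, so $g(y)\equiv0\pmod{\ell^\tau}$.

The polynomial $g$ has degree at most $Q\tau^2$, and its rational coefficients can be computed in time polynomial in $Q$ and $\tau$. The moments therefore give the integer $\sum_xW(x)g(J(x))$. This integer is congruent modulo $\ell^\tau$ to the desired sum. That sum has absolute value less than $2^{\tau-1}\le\ell^\tau/2$, so it is determined. ∎

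## Appendix B. Proof of Lemma 3.11: Encoding a Computation

The standard simulation by a single one-way infinite tape preserves the number of accepting computations. So let $f$ be computed by such a machine, whose head starts on the first cell and never leaves the tape. Choose a polynomial $N\ge j+2$ such that every computation on $1^j$ halts in fewer than $N$ steps. The head then stays within the first $N$ cells.

An *instruction* specifies a source state, a symbol read, a target state, a symbol written and a head move. For each halting state and each symbol, add one instruction that changes nothing.

**Order and input.** We use the following symbols, axioms and sizes. The first item is the device of [1, Lemma 3.5].

- $\mathit{Eq}$ is reflexive and has size $N$, so it is equality. A unary predicate $V$ is represented by a binary one, with the axiom $V(x,y)\Rightarrow\mathit{Eq}(x,y)$.
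- $<$ is a strict linear order, with totality expressed through $\mathit{Eq}$.
- $\mathit{Succ}(x,y)$ implies $x<y$ and $\neg(x<z\wedge z<y)$ for all $z$. It has size $N-1$, so it is the successor relation.
- $\mathit{First}$ and $\mathit{Last}$ are unary and have size one. Nothing lies below an element of $\mathit{First}$ or above an element of $\mathit{Last}$.
- $\mathit{In}$ is unary and downward closed, and it has size $j$.

All these axioms are universal. With the prescribed sizes they have exactly $N!$ models, one for each order.

**Tableau.** For each tape symbol $a$, the atom $T_a(t,p)$ says that cell $p$ holds $a$ at time $t$. For each instruction $\iota$, the atom $J_\iota(t,p)$ says that at time $t$ the head is on $p$ and executes $\iota$. We add the following axioms.

1. Each pair $(t,p)$ carries exactly one symbol and at most one instruction, and that instruction reads that symbol. At each time, at most one cell carries an instruction.
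2. At the first time, the cells in $\mathit{In}$ hold $1$ and the others are blank. The first cell carries an instruction whose source is the initial state.
3. If $\mathit{Succ}(t,t')$, then the symbol at $(t',p)$ is the one written by the instruction at $(t,p)$. If $(t,p)$ carries no instruction, the symbol is unchanged.
4. Suppose that $\mathit{Succ}(t,t')$ and $J_\iota(t,p)$ hold and that $\iota$ moves the head from $p$ to $p'$. Then $(t',p')$ carries an instruction whose source is the target state of $\iota$. The move is expressed by $\mathit{Succ}(p,p')$, $\mathit{Succ}(p',p)$ or $\mathit{Eq}(p,p')$.
5. Every instruction carried at the last time has an accepting source state.

Choices among symbols and instructions are finite disjunctions, so these axioms are universal too. Let $\Psi$ be the conjunction of all the axioms.

Fix the order. By induction on time, each row of a model records one configuration and the instruction executed in it, and the next row records the resulting configuration. Every computation has halted by the last row, and its padding by idle instructions is unique. So the models with this order correspond bijectively to the accepting computations, and there are $N!\,f(j)$ models in total. ∎
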